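\documentclass{amsart}
\usepackage{amsmath,amssymb,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathcal{Z}}

\title[The recovery threshold of triple decomposition]{The recovery threshold of hyperspectral super-resolution via tensor triple decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Cui and Chang proposed to fuse a hyperspectral image (HSI) and a multispectral image (MSI) into a super-resolution image (SRI) of low triple rank $r$. We find the ranks at which this model determines the SRI. For an $n\times n\times N$ HSI and an $m\times m\times k$ MSI with $k\ge3$, let $d=m/n$ and
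\[
r_*^2=\frac m2\Big(k+\min\Big\{\frac kd,\frac{N-k}{d^2}\Big\}\Big).
\]
Almost every SRI is recovered when $r\le\min\{n,r_*-2k\}$, and almost none is recovered when $r>n$ or $r\ge r_*+2k$. The recoverable range includes cases in which neither image has a unique decomposition. We also give an exact criterion for arbitrary non-separable blur, and prove generic uniqueness of the triple decomposition of $m\times m\times k$ tensors to within $O(k)$ of the generic triple rank.
\end{abstract}

\maketitle

\section{Introduction}

A hyperspectral sensor records hundreds of narrow bands on a coarse grid, while a multispectral sensor records a few broad bands on a fine grid. Hyperspectral super-resolution combines the two images into a cube with the better resolution of each. The data are far fewer than the entries of this cube, so every fusion method rests on a model. The first question about a model is whether the data single out one image in it. This property is called recoverability.

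The known guarantees for tensor models come in three classes. Let the HSI be $n\times n\times N$ and the MSI be $m\times m\times k$. The first class uses the canonical polyadic (CP) decomposition, for which Kanatsoulis et al. \cite{KFSM} proved recoverability up to rank $\min\{2^{\lfloor\log_2km\rfloor-2},n^2\}$. The second uses the Tucker decomposition. Pr\'evost et al. \cite{PUCB} required spatial ranks at most $n$ or spectral rank at most $k$, and Wang et al. \cite{Wang} studied non-separable blur. The third uses block terms, as in Ding et al. \cite{Ding} and Ding and Fu \cite{DF}. The CP and block term guarantees start from the uniqueness of the decomposition of an observed image.

Qi et al. \cite{Qi} introduced the triple decomposition, which is a third-order tensor ring with three equal bond dimensions $r$. Cui and Chang \cite{CC} built a fusion model on it, called the TTD model, and proved that their algorithm TTDSR converges to a stationary point. He et al. \cite{He} had proposed a related tensor ring model. Convergence leaves open whether even an exact fit returns the true SRI. Ding and Fu \cite{DF} recently noted that tensor ring models of fusion lack a recoverability analysis.

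Results on a single tensor ring do not fill this gap. The fundamental theorem of matrix product states \cite{Mol,GPY} and the method of Chen et al. \cite{CCZ} concern tensors whose dimensions are at least $r^2$, whereas an MSI has only a few bands. Bernardi et al. \cite{BDG} bounded the dimension of the model and proved equality in the same range. Bernardi and Gesmundo \cite{BG} settled the case of two slices, where the dimension can be smaller than expected.

In this paper, we locate the recovery threshold of the TTD model for square images to within $2k$, uniformly in $m$, $n$ and $N$. Triple rank $r$ uses as many parameters as CP rank $r^2$. With many hyperspectral bands, recovery holds up to $r^2\approx k(m+n)/2$. For comparison, the CP guarantee above is at most $km/4$, and the Tucker guarantee applies to the TTD model only when $r^2\le\max\{n,k\}$.

The proof has three parts. At a special point, the Jacobian splits into $r^2$ copies of a small matrix equation, whose rank we find by counting Jordan structures. One spare row and one spare column then turn local uniqueness into global uniqueness. Finally, since the three bonds are equal, we can replace matrices by elements of a division algebra, which handles arbitrary blur.

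Section \ref{s2} fixes the notation, and Section \ref{s3} states the results. Section \ref{s4} computes the rank of the Jacobian, and Section \ref{s5} proves the theorems. Section \ref{s6} evaluates them on concrete image sizes, and Section \ref{s7} concludes. Two lemmas are proved in the appendices.

\section{Preliminary}\label{s2}

We write $[m]=\{1,\dots,m\}$ and $M_r=\C^{r\times r}$. By slicing its three factor tensors, we regard a triple decomposition of rank $r$ as a list $\theta=(A_i,B_j,C_l)$ of $r\times r$ matrices. It represents the tensor
\[
\Z(\theta)_{ijl}=\tr(A_iB_jC_l).
\]
We call $i$, $j$ and $l$ a row, a column and a band. For invertible $U,V,W$, the \emph{gauge transformation}
\[
(A_i,B_j,C_l)\mapsto(U^{-1}A_iV,\ V^{-1}B_jW,\ W^{-1}C_lU)
\]
preserves $\Z$. Two lists related in this way are \emph{equivalent}. Tangent vectors to an equivalence class are \emph{gauge directions}.

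Let $\F\subset\R$ be the field generated by the entries of the degradation matrices. A complex list $\theta$ is \emph{generic} if its entries are algebraically independent over $\F$. Lebesgue almost every real list is generic. A matrix of polynomials over $\F$ attains its maximal rank at every generic list.

Suppose that $\theta$ is generic and has at least three bands. Put $G_l=C_lC_1^{-1}$. Then $G_2$ and $G_3$ generate the algebra $M_r$, and hence
\begin{equation}\label{schur}
WC_l=C_lU\ \ (l=1,2,3)\quad\Longrightarrow\quad U=W\in\C I.
\end{equation}
Since $A_1$ is invertible, only $U=V=W\in\C I$ fixes $\theta$. Thus the gauge directions form a space of dimension $3r^2-1$.

\begin{definition}
Let the data $\Phi(\theta)$ be a linear function of $\Z(\theta)$ with coefficients in $\F$.
\begin{enumerate}
\item The model is \emph{recoverable} if there are a polynomial map $p$ and a polynomial $q$ such that $q\circ\Phi\not\equiv0$ and
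\begin{equation}\label{rat}
q(\Phi(\theta))\,\Z(\theta)=p(\Phi(\theta))\quad\text{for all }\theta.
\end{equation}
\item It is \emph{identifiable} if, for generic $\theta$, every $\theta'$ with $\Phi(\theta')=\Phi(\theta)$ is equivalent to $\theta$.
\item It is \emph{ambiguous} if almost every real $\theta$ lies on a smooth real curve along which $\Phi$ is constant and $\Z$ is not.
\end{enumerate}
\end{definition}

In a recoverable model, for almost every $\theta$, every exact fit of rank $r$ gives the true SRI. This includes degenerate fits.

\begin{lemma}\label{gen}
\textup{(a)} Suppose that there are at least three bands and that any two generic lists with the same data are equivalent. Then the model is recoverable and identifiable.

\textup{(b)} If $\ker d\Phi_\theta\not\subset\ker d\Z_\theta$ for generic $\theta$, then the model is ambiguous.
\end{lemma}

\begin{proof}
(a) Let $\theta$ be generic and let $h$ be a gauge invariant polynomial with rational coefficients. If an automorphism $\sigma$ of $\C$ fixes $\F(\Phi(\theta))$, then $\sigma\theta$ is generic and has the same data. So $\sigma$ fixes $h(\theta)$, and therefore $h(\theta)\in\F(\Phi(\theta))$. By genericity, $h$ satisfies an identity of the form \eqref{rat}. Taking for $h$ the entries of $\Z$ proves recoverability.

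It also follows that all invariants agree at $\theta$ and at any $\theta'$ with the same data. Hence their orbit closures meet. The list $\theta$ is a simple representation of a quiver on three vertices. Indeed, the three spaces of a subrepresentation have equal dimensions, so one of them is invariant under $G_2$ and $G_3$. Semisimple quiver representations have closed orbits \cite{LP}. Thus the orbit of $\theta$ lies in the orbit closure of $\theta'$. It has the largest possible dimension $3r^2-1$, so the two orbits coincide.

(b) The rank of $d\Phi$ is constant near a generic real $\theta$. The real fiber is therefore a manifold with tangent space $\ker d\Phi_\theta$, and it contains the required curve.
\end{proof}

\begin{lemma}\label{prod}
Let $Q\subset\C^{m_1\times m_2}$ be a subspace defined over $\F$. For generic $A_i,B_j\in M_r$, the map $Q\to M_r$, $X\mapsto\sum_{i,j}X_{ij}A_iB_j$, has rank $\min\{\dim Q,r^2\}$.
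\end{lemma}

\begin{proof}
See Appendix \ref{appA}.
\end{proof}

\section{The recovery threshold of the TTD model for HSI-MSI fusion}\label{s3}

\subsection{The degradation as a sampling pattern}

Let $1\le n<m$ and $1\le k<N$. Let $P_1,P_2\in\R^{n\times m}$ and $P_3\in\R^{k\times N}$ be any matrices of full row rank. In the model of \cite{CC}, the SRI $\Z=\Z(\theta)$ has size $m\times m\times N$ and the data are
\begin{equation}\label{data}
\Phi(\theta)=(\mathcal Y_h,\mathcal Y_m),\qquad \mathcal Y_h=\Z\times_1P_1\times_2P_2,\qquad \mathcal Y_m=\Z\times_3P_3 ,
\end{equation}
where $\times_i$ is the mode-$i$ product.

Complete each $P_i$ to an invertible matrix over $\F$ and apply it to mode $i$. This changes $\theta$, $\Z$ and the data by invertible linear maps. We may therefore assume that the data are the entries of $\Z$ on
\[
\Omega(m,n)=\big([m]^2\times[k]\big)\cup\big([n]^2\times[N]\big).
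\]
We call any finite set $\Omega$ of index triples a \emph{pattern}. Its variables are the matrices whose indices occur in it, and $\Phi_\Omega$ lists the entries of $\Z$ on it.

Two counts limit recovery. The rows and columns outside $[n]$ carry $2(m-n)r^2$ unknowns and meet $k(m^2-n^2)$ data. All rows and columns together carry $2mr^2$ unknowns and meet $km^2+(N-k)n^2$ data. With $d=m/n$, the smaller of the two limits is
\[
r_*=\sqrt{\frac m2\Big(k+\min\Big\{\frac kd,\frac{N-k}{d^2}\Big\}\Big)}.
\]

\subsection{The new recoverability theorems}

Our main theorem says that these counts and the condition $r\le n$ determine the threshold.

\begin{theorem}\label{main}
For the data \eqref{data}, the following statements hold.
\begin{enumerate}
\item[(i)] If $k\ge3$ and $r\le\min\{n,r_*-2k\}$, the model is recoverable and identifiable. The same is true for $k=2$ if, in addition, $r^2\ge m$.
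\item[(ii)] Let $k\ge2$. If $r>n$ or $r\ge r_*+2k$, the model is ambiguous. When $N\ge k(d+1)$, it is ambiguous for every $r>r_*$.
\item[(iii)] If $k=1$, the model is recoverable for $r^2\le n$ and ambiguous for $r^2>n$.
\end{enumerate}
\end{theorem}

In particular, for fixed $k\ge2$, $N$ and $d$, the largest recoverable rank is $r_*+O(1)$ as $m\to\infty$. For a somewhat smaller range of ranks, there is an exact criterion that needs no structure in the blur.

\begin{theorem}\label{blur}
Let the SRI be $m_1\times m_2\times N$, with $3\le k<N$ and $\min\{m_1,m_2\}>r\lceil 2r/k\rceil+r$. Let $\mathcal Y_m=\Z\times_3P_3$, and let the bands of the HSI be $P_h\operatorname{vec}\Z(:,:,l)$, where $P_h$ is any real matrix with nonzero kernel. The model is recoverable and identifiable if $\rank P_h\ge r^2$, and ambiguous otherwise.
\end{theorem}

The method also applies to the decomposition of a single tensor.

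\begin{theorem}\label{single}
Consider fully observed $m\times m\times k$ tensors with $k\ge3$. If $r\le\sqrt{km/2}-k/2$, the triple decomposition is identifiable, and the model has the expected dimension $(2m+k-3)r^2+1<km^2$. If $r\ge\sqrt{km/2}+k/2$, a generic complex tensor has a decomposition of rank $r$. Hence the generic complex triple rank is within $k/2+1$ of $\sqrt{km/2}$.
\end{theorem}

\section{Jacobian calculation}\label{s4}

\subsection{A small matrix equation}

Let $N>k\ge2$, $u\ge1$ and $0\le v\le u\le r$. Let $E$ consist of the first $u$ columns of $I_r$. For $X\in\C^{r\times u}$ and $Y\in\C^{u\times r}$, define
\[
\Psi_C(X,Y)=\big(E^{\top}C_lX+YC_lE\big)_{l\in[N]},
\]
where only the leading $v\times v$ block is kept for $l>k$. When $v=0$, the bands $l>k$ play no role. The number of equations minus the number of unknowns is
\begin{equation}\label{sdef}
s=ku^2+(N-k)v^2-2ru.
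\end{equation}
The pair $(E,-E^{\top})$ always lies in the kernel.

\begin{lemma}\label{core}
Suppose that $v=0$ or $2r\le k(u+v)$, and let the $C_l$ be generic.

\textup{(a)} If $s\ge0$, and if $k\ge3$ or $u<r$, then $\dim\ker\Psi_C=1$.

\textup{(b)} If $s<0$, then $\Psi_C$ is surjective.
\end{lemma}

\begin{proof}
See Appendix \ref{appB}.
\end{proof}

\subsection{Splitting the Jacobian}

We call a pattern $\Omega$ \emph{rigid} if the kernel of $d\Phi_\Omega$ at a generic list consists of gauge directions.

\begin{lemma}\label{lift}
\textup{(a)} Under the hypotheses of Lemma \ref{core}\textup{(a)}, the pattern $\Omega((u+1)r,(v+1)r)$ is rigid. If also $v=0$ and $k\ge3$, then $[(u+1)r]^2\times[k]$ is rigid.

\textup{(b)} Under the hypotheses of Lemma \ref{core}\textup{(b)}, the map $d\Phi_{\Omega(ur,vr)}$ is surjective at a generic list.
\end{lemma}

\begin{proof}
It is enough to bound the rank at one point. Keep the $C_l$ generic. Index the rows and columns of $\Omega(ur,vr)$ by $[r]\times[u]$, so that those of the HSI are indexed by $[r]\times[v]$. With $e_i$ the standard basis of $\C^r$, set
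\[
A_{(a,i)}=e_ie_a^{\top},\qquad B_{(b,j)}=e_be_j^{\top}.
\]
In a direction $(\dot A,\dot B,\dot C)$ with $\dot C=0$, the derivative of the entry $((a,i),(b,j),l)$ is
\[
e_j^{\top}C_l\dot A_{(a,i)}e_b+e_a^{\top}\dot B_{(b,j)}C_le_i .
\]
Let $X^{ab}$ have columns $\dot A_{(a,i)}e_b$, and let $Y^{ab}$ have rows $e_a^{\top}\dot B_{(b,j)}$. These $r^2$ pairs are coordinates for $(\dot A,\dot B)$, and block $(a,b)$ of the derivative is $\Psi_C(X^{ab},Y^{ab})$. Thus, for $\dot C=0$, the Jacobian is a direct sum of $r^2$ copies of $\Psi_C$. This proves (b).

For (a), add $r$ rows and $r$ columns that belong to both images, with
\[
A_{(*,i)}=e_ie_1^{\top},\qquad B_{(*,j)}=e_1e_j^{\top},\qquad i,j\in[r].
\]
Consider a vector in the kernel of the full Jacobian. The entries whose row and column are both new give
\[
\dot C_l=-C_lX-YC_l\quad\text{for every }l,
\]
where $X$ has columns $\dot A_{(*,i)}e_1$ and $Y$ has rows $e_1^{\top}\dot B_{(*,j)}$. The pair $(X,Y)=(I,-I)$ gives zero, so $\dot C$ ranges over a space of dimension at most $2r^2-1$.

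If $\dot C=0$, the variations of the old rows and columns range over a space of dimension at most $r^2$, by Lemma \ref{core}(a). If these vanish too, the entries with a new row and an old column give
\[
e_j^{\top}C_l\dot A_{(*,i)}e_b=0\qquad(j\le u,\ l\le k,\ b\le r).
\]
The hypotheses imply $ku\ge r$, so the generic vectors $e_j^{\top}C_l$ span $\C^r$. Hence $\dot A_{(*,i)}=0$, and similarly $\dot B_{(*,j)}=0$.

The kernel therefore has dimension at most $3r^2-1$, here and at a generic list. This proves rigidity. For $v=0$ and $k\ge3$, the same proof works with the bands $l>k$ deleted.
\end{proof}

\section{Recoverability analysis}\label{s5}

We first pass from rigidity to global uniqueness. The comparison of tangent spaces at two points of a fiber follows Connelly \cite{Con}. That a little slack upgrades local to global identifiability is known for secant varieties \cite{MM}.

\begin{lemma}\label{spare}
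Let $\Omega$ have rows $\mathcal I$, columns $\mathcal J$ and bands $[N']$, where $N'\ge\max\{k,3\}$. Suppose that $\Omega$ contains
\begin{enumerate}
\item the box $\mathcal I\times\mathcal J\times[k]$;
\item a rigid pattern $\Omega_0$ with all $N'$ bands, whose rows $\mathcal I_0$ and columns $\mathcal J_0$ satisfy $k|\mathcal I_0|\ge r^2$ and $k|\mathcal J_0|\ge r^2$;
\item a fiber $\{i_0\}\times\{j_0\}\times[N']$ with $i_0\notin\mathcal I_0$ and $j_0\notin\mathcal J_0$.
\end{enumerate}
Then the model with data $\Phi=\Phi_\Omega$ is recoverable and identifiable.
\end{lemma}

\begin{proof}
By Lemma \ref{gen}, it suffices to show that generic lists $\theta,\theta'$ with the same data are equivalent. By Lemma \ref{prod}, for either list,
\begin{equation}\label{span}
\{B_jC_l\}_{j\in\mathcal J_0,\,l\le k}\quad\text{and}\quad\{C_lA_i\}_{i\in\mathcal I_0,\,l\le k}\quad\text{both span }M_r .
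\end{equation}
By generic smoothness, $\im d\Phi_\theta=\im d\Phi_{\theta'}$, since both are the tangent space to the closure of $\im\Phi$ at the common data.

\emph{Step 1: the spare row.} Let $\Lambda=\{(j,l):(i_0,j,l)\in\Omega\}$ and $L(A)=(\tr(AB_jC_l))_{(j,l)\in\Lambda}$. Define $L'$ from $\theta'$ in the same way. Both maps are injective by \eqref{span}.

Fix $A\in M_r$. The vector equal to $L'(A)$ on row $i_0$ and to zero elsewhere lies in $\im d\Phi_{\theta'}$, so it equals $d\Phi_\theta(\dot\theta)$ for some $\dot\theta$. It vanishes on $\Omega_0$. After subtracting a gauge direction, we may therefore assume that $\dot C=0$ and $\dot A_i=0$ for $i\in\mathcal I_0$. The entries on $\mathcal I_0\times\mathcal J\times[k]$ and \eqref{span} then give $\dot B_j=0$ for all $j$. Thus $L'(A)=L(\dot A_{i_0})$.

By symmetry, $\im L=\im L'$. The map $\varphi=(L')^{-1}L$ is a linear bijection of $M_r$, defined over $\F(\theta,\theta')$, such that
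\[
\tr(\varphi(A)B'_jC'_l)=\tr(AB_jC_l)\qquad\text{for }(j,l)\in\Lambda .
\]
Since $\Lambda\supset\mathcal J\times[k]$, \eqref{span} gives $A_i'=\varphi(A_i)$ for every $i$.

\emph{Step 2: the spare column.} Add $r^2$ new rows to $\Omega$, each observed on $\Lambda$. Choose their matrices $A_i$ with entries algebraically independent over $\F(\theta,\theta')$, and put $A_i'=\varphi(A_i)$. The enlarged lists are generic and have the same data, and the enlarged pattern satisfies the hypotheses.

Step 1, applied to column $j_0$, gives a linear bijection $\psi$ with $B_j'=\psi(B_j)$ for all $j$. It satisfies $\tr(A_i'\psi(B)C_l')=\tr(A_iBC_l)$ whenever $(i,j_0,l)$ is observed. This includes every new row and every band. The new $A_i$ span $M_r$, so
\begin{equation}\label{iso}
\tr(\varphi(A)\psi(B)C_l')=\tr(ABC_l)\qquad\text{for all }A,B\in M_r,\ l\in[N'].
\end{equation}

\emph{Step 3: the gauge.} Compare \eqref{iso} for $(B,l)$ and for $(BG_l,1)$. This gives $\psi(BG_l)=\psi(B)G_l'$, where $G'_l=C'_l(C'_1)^{-1}$. Hence
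\[
\psi(Bg(G))=\psi(B)g(G')
\]
for every noncommutative polynomial $g$. Since $\psi$ is onto, $g(G)\mapsto g(G')$ is a well-defined unital endomorphism of $M_r$. By the Skolem--Noether theorem, it is $M\mapsto W^{-1}MW$ for some $W$.

Taking $B=I$ gives $\psi(M)=\psi(I)W^{-1}MW$. As $\psi$ is onto, this is $V^{-1}MW$ for an invertible $V$. With $U=C_1^{-1}WC_1'$ we get $C_l'=G_l'C_1'=W^{-1}C_lU$. Finally, \eqref{iso} gives $\varphi(A)=U^{-1}AV$.
\end{proof}

\begin{proposition}\label{crit}
\textup{(a)} If $k\ge3$ and $\min\{m_1,m_2\}>r\lceil2r/k\rceil+r$, the triple decomposition of a fully observed $m_1\times m_2\times k$ tensor is identifiable.

\textup{(b)} Let $k\ge2$. The model \eqref{data} is recoverable and identifiable if there are integers $1\le v\le u<r$ with
\[
(u+1)r<m,\quad (v+1)r<n,\quad 2r\le k(u+v),\quad 2ru\le ku^2+(N-k)v^2 .
\]
\end{proposition}

\begin{proof}
In (a), take $u=\lceil2r/k\rceil\le r$ and $v=0$. In both cases, Lemma \ref{lift}(a) provides a rigid pattern, which we place on the rows and columns $2,\dots,(u+1)r+1$. Since $ku\ge r$, Lemma \ref{spare} applies with $i_0=j_0=1$.
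\end{proof}

We now prove the three theorems, beginning with the single tensor.

\begin{proof}[Proof of Theorem \ref{single}]
If $r\le\sqrt{km/2}-k/2$, then $2r^2+2kr<km$, so Proposition \ref{crit}(a) applies. The dimension is $(2m+k)r^2-(3r^2-1)$. It is less than $km^2-2kmr+kr^2<km^2$.

If $r\ge\sqrt{km/2}+k/2$, then $k(m+r)\le2r^2$, so $u=\lceil m/r\rceil$ satisfies $ku<2r$. Lemma \ref{lift}(b) with $v=0$ shows that $\theta\mapsto\Z(\theta)$ is dominant.
\end{proof}

\begin{proof}[Proof of Theorem \ref{blur}]
Change the spectral basis so that the MSI consists of the first $k$ bands. Let $T(C)=\operatorname{vec}(\tr(A_iB_jC))_{i,j}$. Apply Lemma \ref{prod} to the space of all matrices and to the row space of $P_h$. By duality, for generic $\theta$,
\[
\rank T=\min\{m_1m_2,r^2\},\qquad \rank P_hT=\min\{\rank P_h,r^2\}.
\]

Let $\rank P_h\ge r^2$, and let $\theta'$ have the same data as $\theta$. By Proposition \ref{crit}(a), applied to the MSI, we may assume after a gauge transformation that $A'=A$ and $B'=B$. Then $P_hT(C_l'-C_l)=0$, so $C_l'=C_l$ for all $l$. Lemma \ref{gen}(a) applies.

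If $\rank P_h<r^2$, some $\dot C_N$ satisfies $P_hT(\dot C_N)=0$ and $T(\dot C_N)\ne0$. Lemma \ref{gen}(b) applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Put $t=\min\{k,(N-k)n/m\}$, so that $2r_*^2=km+tn$.

(i) The assumption $r+2k\le r_*$ gives
\begin{equation}\label{slack}
2r^2+8kr<km+tn .
\end{equation}
Let $u=\lfloor(m-1)/r\rfloor-1$ and $v=\lfloor(n-1)/r\rfloor-1$. Then
\[
m-2r\le ru<m-r,\qquad n-2r\le rv<n-r .
\]
If $ku\ge2r$, then $k\ge3$, because $r^2\ge m$ forces $u<r$. In this case Theorem \ref{blur} applies to $P_h=P_2\otimes P_1$, whose rank is $n^2\ge r^2$.

Suppose that $ku<2r$. Then $u<r$ and $km-2kr<2r^2$. By \eqref{slack}, $tn>6kr$, so $n>6r$ and $1\le v\le u$. Using \eqref{slack} again, we get
\[
kr(u+v)\ge km+kn-4kr>2r^2
\]
and
\begin{align*}
r\Big(ku+\frac{(N-k)v^2}{u}\Big)&\ge k(m-2r)+\frac{(N-k)(n-2r)^2}{m}\\
&\ge km-2kr+t(n-4r)>2r^2 .
\end{align*}
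Thus Proposition \ref{crit}(b) applies.

(ii) We check the hypothesis of Lemma \ref{gen}(b) in three cases.

First, let $r>n$. Then $\rank P_hT\le n^2<\min\{m^2,r^2\}=\rank T$, and we vary $C_N$ as in the previous proof.

Second, let $2r^2>k(m+n)$. Consider directions with $\dot C=0$ and $\dot A_i=\dot B_i=0$ for $i\le n$. They preserve the HSI. They have $2(m-n)r^2$ coordinates, and the MSI imposes only $k(m^2-n^2)$ equations. So there is a nonzero solution over the field $\F(A,B,C_1,\dots,C_k)$. The matrices $D_{ij}=\dot A_iB_j+A_i\dot B_j$ are not all zero, since $D_{i1}=\dot A_iB_1$ and $D_{1j}=A_1\dot B_j$. As $C_N$ is generic over this field, some $\tr(D_{ij}C_N)$ is nonzero. When $N\ge k(d+1)$, we have $t=k$, and this case covers every $r>r_*$.

Third, let $r\le n$, $2r^2\le k(m+n)$ and $r\ge r_*+2k$. Then $t=(N-k)n/m<k$, and $2r^2\ge km+tn+4kr$. Put $u=\lceil m/r\rceil$ and $v=\lceil(n+1)/r\rceil$. We have $v\le u$, $2r\le k(u+v)$ and
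\[
r\Big(ku+\frac{(N-k)v^2}{u}\Big)<k(m+r)+\frac{t(n+r)^2}{n}\le km+tn+4kr\le2r^2 .
\]
So $s<0$, which also gives $u<r$. By Lemma \ref{lift}(b), the differentials of the entries on $\Omega(ur,vr)$ are independent. This pattern contains $\Omega(m,n)$ and the unobserved position $(n+1,n+1,N)$. Hence some direction changes that entry and preserves the data.

(iii) Write $Z_l=\Z(:,:,l)=\mathbf A H_l\mathbf B^{\top}$, where $H_l=I\otimes C_l^{\top}$. The rows of $\mathbf A$ and $\mathbf B$ are the vectorizations of $A_i$ and $B_j^{\top}$. If $r^2\le n$, put $S=[r^2]$. Whenever $Z_1(S,S)$ is invertible,
\[
Z_l=Z_1(:,S)\,Z_1(S,S)^{-1}Z_l(S,S)\,Z_1(S,S)^{-1}Z_1(S,:),
\]
and the right side uses only data.

If $r^2>n$, let $\mathbf A_0$ and $\mathbf B_0$ be the first $n$ rows of $\mathbf A$ and $\mathbf B$. Choose $x$ with $\mathbf A_0x=0$ and $\mathbf Ax\ne0$. The nonscalar matrix $H_1^{-1}H_2$ does not preserve the generic column space of $\mathbf B_0^{\top}$. So there is $y$ with $y^{\top}H_1\mathbf B_0^{\top}=0$ and $y^{\top}H_2\mathbf B_0^{\top}\ne0$. The direction
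\[
\dot{\mathbf A}=\mathbf Axy^{\top},\qquad \dot{\mathbf B}^{\top}=-H_1^{-1}xy^{\top}H_1\mathbf B^{\top},\qquad\dot C=0
\]
preserves $Z_1$, $\mathbf A_0$ and $\mathbf B_0$, and hence the data. It changes the first $n$ columns of $Z_2$.
\end{proof}

Next, we allow the spatial degradation to be unknown.

\begin{corollary}
Let $k\ge3$, $m>r\lceil2r/k\rceil+r$ and $n>r\lceil2r/N\rceil+r$. Let $\theta$ be generic. If $\theta'$ produces the data \eqref{data} with the same $P_3$ and with any matrices in place of $P_1$ and $P_2$, then $\Z(\theta')=\Z(\theta)$.
\end{corollary}

\begin{proof}
Use the spectral basis in which the MSI consists of the first $k$ bands. Both images have generic factors and are identifiable by Proposition \ref{crit}(a). From the MSI, we may assume that $A'=A$, $B'=B$ and $C_l'=C_l$ for $l\le k$. From the HSI, $C_l'=W^{-1}C_lU$ for all $l$. Now \eqref{schur} gives $C'=C$.
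\end{proof}

Finally, we return to the objective function of \cite{CC}. For noisy data $\mathbf y$ and $\mu>0$, it is
\[
f(\hat\theta)=\|\Phi(\hat\theta)-\mathbf y\|^2+\mu\|\hat\theta\|^2 .
\]

\begin{corollary}
Suppose that the model is recoverable. For almost every real $\theta$, there are $c,\varepsilon>0$ with the following property. If $\|\mathbf y-\Phi(\theta)\|\le\delta$, then every list $\hat\theta$ of rank $r$ with $\delta+f(\hat\theta)^{1/2}\le\varepsilon$ satisfies
\[
\|\Z(\hat\theta)-\Z(\theta)\|_F\le c\big(\delta+f(\hat\theta)^{1/2}\big).
\]
In particular, every global minimizer has error at most $c(2\delta+\sqrt\mu\,\|\theta\|)$, provided that $2\delta+\sqrt\mu\,\|\theta\|\le\varepsilon$.
\end{corollary}

\begin{proof}
On a small closed ball around $\Phi(\theta)$, the polynomial $q$ in \eqref{rat} has no zero and $p/q$ is Lipschitz. Moreover, $\|\Phi(\hat\theta)-\Phi(\theta)\|\le\delta+f(\hat\theta)^{1/2}$. A global minimizer has $f(\hat\theta)\le f(\theta)\le\delta^2+\mu\|\theta\|^2$.
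\end{proof}

TTDSR decreases $f$ monotonically. Once one iterate meets the hypothesis, the bound therefore holds for all later iterates.

\section{Numerical examples}\label{s6}

Table \ref{tab} evaluates our conditions. Its first three rows use the image sizes of \cite{CC}. The entries are consequences of the theorems for generic factors, and no experiment is involved. The column ``Tucker'' gives the largest $r$ with $r^2\le\max\{n,k\}$. The recoverable ranks come from Theorem \ref{blur}, except for $r=27,28$ in the last row, which use Proposition \ref{crit}(b) with $(u,v)=(17,3)$.

\begin{table}[h]
\begin{tabular}{lcccc}
\toprule
Image size & $(m,n,k,N)$ & Tucker & Recoverable & Ambiguous\\
\midrule
Indian pines, $d=4$ & $(144,36,6,200)$ & $6$ & $r\le18$ & $r\ge24$\\
Indian pines, $d=6$ & $(144,24,6,200)$ & $4$ & $r\le18$ & $r\ge23$\\
Salinas-A & $(80,20,4,200)$ & $4$ & $r\le11$ & $r\ge15$\\
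RGB camera & $(512,128,3,31)$ & $11$ & $r\le28$ & $r\ge31$\\
\bottomrule
\end{tabular}
\caption{Triple ranks decided by the theorems.}\label{tab}
\end{table}

Fusion can succeed when neither image is identifiable. Take $(m,n,k,N)=(1024,512,3,6)$ and $r=40$. The MSI has $3{,}145{,}728$ entries and $3{,}276{,}801$ parameters modulo gauge. The HSI has $1{,}572{,}864$ entries and $1{,}643{,}201$ parameters modulo gauge. Each image thus has infinitely many inequivalent decompositions. Yet Proposition \ref{crit}(b) applies with $(u,v)=(24,11)$, so the pair determines the SRI and its factors.

Cui and Chang point out that the triple rank is not known in advance. In an identifiable case with exact generic data, it is the smallest rank that fits. Indeed, a fit of smaller rank, padded with zeros, has singular factors and cannot be equivalent to a generic list.

\section{Conclusion}\label{s7}

We have shown that, for square images with at least three multispectral bands, the recovery threshold of the TTD model is $\min\{n,r_*\}$ up to an error of $2k$. When the MSI is large enough to be identifiable by Proposition \ref{crit}(a), an arbitrary spatial degradation permits recovery exactly when its rank is at least $r^2$. These results describe what the data determine, and they do not assert that TTDSR reaches a global minimizer. The exact integer threshold, its form for rectangular images, and efficient recovery near it remain open.

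\appendix

\section{Products in a division algebra and the proof of Lemma \ref{prod}}\label{appA}

We use an observation of Flanders \cite{Fl}. If $T$ has maximal rank in a linear space of linear maps over an infinite field, then
\begin{equation}\label{fl}
T'(\ker T)\subset\im T\qquad\text{for every $T'$ in the space}.
\end{equation}
Otherwise $T+\lambda T'$ would have larger rank for all but finitely many $\lambda$. Division algebras were used in a similar way for matrix spaces by Ivanyos et al. \cite{IQS}.

Let $\mathbb K=\C(\xi,\eta)$, and let $\omega$ be a primitive $r$th root of unity. Let $D$ be the $\mathbb K$-algebra with generators $x,y$ and relations $x^r=\xi$, $y^r=\eta$, $xy=\omega yx$. This symbol algebra is a division algebra of dimension $r^2$, and $D\otimes\overline{\mathbb K}\cong\overline{\mathbb K}^{\,r\times r}$.

Put $\rho=\min\{\dim Q,r^2\}$. It suffices to find $A_i,B_j\in D$ for which the map on $Q\otimes\mathbb K$ has rank at least $\rho$. A minor of order $\rho$ is then a nonzero polynomial in the matrix entries.

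Choose $B\in D^{m_2}$ so that
\[
T_B:Q\otimes\mathbb K\to D^{m_1},\qquad X\mapsto\Big(\sum_jX_{ij}B_j\Big)_i,
\]
has maximal rank. Suppose that its kernel contains an $X$ whose column $j$ is nonzero. Apply \eqref{fl} to all $T_{B'}$ with $B'$ supported at $j$. This gives $\rank T_B\ge r^2$. So in any case $\rank T_B\ge\rho$.

Now choose $A\in D^{m_1}$ so that $z\mapsto\sum_iA_iz_i$ has maximal rank on $\im T_B$. If its kernel contains a vector with $z_i\ne0$, then by \eqref{fl} its image contains $Dz_i=D$. The map is thus injective or surjective, and the composite has rank at least $\rho$. \qed

\section{Three lemmas for the proof of Lemma \ref{core}}\label{appB}

We bound the dimension of the variety
\[
\mathcal V=\{(C,X,Y):\Psi_C(X,Y)=0\}.
\]
Such counts are standard for general quiver representations \cite{Kac,Sch}. Here the families $E^{\top}C_l$ and $C_lE$ share a block, so we need a count by Jordan structures.

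For a square matrix $T$ and an index $\tau=(\lambda,p)$ with $p\ge1$, the Weyr number is
\[
w_\tau(T)=\dim\ker(T-\lambda)^p-\dim\ker(T-\lambda)^{p-1}.
\]
The solutions $S$ of $TS=ST'$ form a space of dimension $\sum_\tau w_\tau(T)w_\tau(T')$; see \cite[Chapter VIII]{Gan}.

Split $X\in\C^{r\times u}$ into its first $u$ rows $X_1$ and its remaining rows $X_2$. Let $\mathcal K$ be the largest $X_1$-invariant subspace of $\ker X_2$. Let $\mathcal H\subset\mathcal K$ be the largest such subspace inside $\C^v\times\{0\}$. Denote the Weyr numbers of $X_1$ on $\mathcal K$ and on $\mathcal H$ by $w_\tau$ and $h_\tau$. The successive quotients of kernels for $\mathcal H$ embed in those for $\mathcal K$, so
\begin{equation}\label{con}
0\le h_\tau\le w_\tau,\qquad\sum_\tau w_\tau\le u,\qquad\sum_\tau h_\tau\le v .
\end{equation}
Define $\mathcal K'$, $\mathcal H'$, $w'_\tau$ and $h'_\tau$ in the same way from $X'=-Y^{\top}$.

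First, we count the conditions on $C$.

\begin{lemma}\label{B1}
For fixed $(X,Y)$, the linear equation $\Psi_C(X,Y)=0$ in $C$ has rank
\[
k\Big(u^2-\sum_\tau w_\tau w_\tau'\Big)+(N-k)\Big(v^2-\sum_\tau h_\tau h_\tau'\Big).
\]
\end{lemma}

\begin{proof}
The bands give separate equations. A matrix $S\in\C^{u\times u}$ satisfies $\tr(S(E^{\top}CX+YCE))=0$ for all $C\in M_r$ exactly when $XSE^{\top}+ESY=0$. This means
\[
X_1S=S(X_1')^{\top},\qquad X_2S=0,\qquad X_2'S^{\top}=0 .
\]
The column space of $S$ is then $X_1$-invariant, so it lies in $\mathcal K$. Likewise, that of $S^{\top}$ lies in $\mathcal K'$. The solutions are therefore the intertwiners between $X_1|_{\mathcal K}$ and the transpose of $X_1'|_{\mathcal K'}$. Their space has dimension $\sum w_\tau w_\tau'$.

For $l>k$, the matrix $S$ is supported on the leading $v\times v$ block. Then $\mathcal H$ and $\mathcal H'$ replace $\mathcal K$ and $\mathcal K'$.
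\end{proof}

Second, we count the matrices with a given structure. Put
\[
\chi(w,h)=(r-u)w+(u-v)h+w^2-wh+h^2 .
\]

\begin{lemma}\label{B2}
The matrices $X$ with prescribed numbers $(w_\tau,h_\tau)$, at prescribed eigenvalues, form a set of dimension at most $ru-\sum_\tau\chi(w_\tau,h_\tau)$.
\end{lemma}

\begin{proof}
Let $w=\sum w_\tau$ and $h=\sum h_\tau$. Fix Jordan matrices $T$ and $T_0$ with Weyr numbers $w_\tau$ and $h_\tau$. Consider triples $(J,K,X)$ of the following kind.
\begin{itemize}
\item The map $J:\C^h\to\C^w$ is injective and $TJ=JT_0$. These maps form a set of dimension at most $\sum w_\tau h_\tau$.
\item The map $K:\C^w\to\C^u$ is injective and $\im KJ\subset\C^v\times\{0\}$. For given $J$, this has at most $hv+(w-h)u$ parameters.
\item The matrix $X$ satisfies $XK=EKT$. For given $K$, this has $r(u-w)$ parameters.
\end{itemize}
Every $X$ in the set occurs in a triple, by choosing Jordan bases of $\mathcal K$ and $\mathcal H$. Invertible matrices $R$ and $R_0$ that commute with $T$ and $T_0$ act freely on the triples by
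\[
(J,K,X)\mapsto(RJR_0^{-1},KR^{-1},X).
\]
They form a group of dimension $\sum(w_\tau^2+h_\tau^2)$. Subtracting this from the dimension of the set of triples gives the bound.
\end{proof}

Third, we prove an inequality. Define
\begin{align*}
\Gamma(w,h)&=kw^2+(N-k)h^2-2\chi(w,h)\\
&=(k-2)w^2+2wh+(N-k-2)h^2-2(r-u)w-2(u-v)h .
\end{align*}
Put $\widehat\Gamma(w,h)=\Gamma(w,h)+1$ for $w\ge1$, and $\widehat\Gamma(0,0)=0$.

\begin{lemma}\label{B3}
Let the integers $(w_\tau,h_\tau)$ satisfy \eqref{con}. Then $\sum_\tau\widehat\Gamma(w_\tau,h_\tau)$ is at most $s+1$ under the hypotheses of Lemma \ref{core}\textup{(a)}, and at most $0$ under those of Lemma \ref{core}\textup{(b)}.
\end{lemma}

\begin{proof}
Consider first one pair with $0\le h\le v$ and $h\le w\le u$. Since $k\ge2$, the function $\Gamma$ is convex in $w$. We bound it at the endpoints $w=u$ and $w=h$.

Since $N-k-2\ge-1$, the function
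\[
\Gamma(u,h)=\Gamma(u,0)+2vh+(N-k-2)h^2
\]
is nondecreasing on $[0,v]$. Hence $\Gamma(u,h)\le\Gamma(u,v)=s$.

At the other endpoint, $\Gamma(0,0)=0$. If $h\ge1$, then $v\ge1$, and
\[
s-v(Nv-2r)=(u-v)\big(k(u+v)-2r\big)\ge0 .
\]
Therefore
\[
\Gamma(h,h)=h\big((N-2)h+2v-2r\big)\le h(Nv-2r)\le hs/v .
\]

If $s<0$, convexity gives $\Gamma(w,h)<0$ whenever $w\ge1$. As $\Gamma$ is an integer, every term $\widehat\Gamma$ is at most $0$. This proves the second claim.

If $s\ge0$, convexity gives $\widehat\Gamma(w,h)\le s+1$. It remains to merge the pairs into one. With $e=w-h$, the quadratic part of $\Gamma$ is
\[
(N-2)h^2+2(k-1)he+(k-2)e^2 .
\]
Replacing two nonzero pairs by their sum thus changes $\sum\widehat\Gamma$ by
\[
2(N-2)h_1h_2+2(k-1)(h_1e_2+h_2e_1)+2(k-2)e_1e_2-1 .
\]
This is positive when $k\ge3$. When $k=2$ and $u<r$, we first discard the nonzero pairs with $h=0$, for which $\widehat\Gamma=1-2(r-u)w<0$. For the remaining pairs the change is again positive, since $N\ge3$. By \eqref{con}, the merged pair lies in the range considered above, and the first claim follows.
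\end{proof}

\begin{proof}[Proof of Lemma \ref{core}]
Let $\kappa$ be the generic dimension of $\ker\Psi_C$, so that $\dim\mathcal V\ge Nr^2+\kappa$. Partition the pairs $(X,Y)$ by the numbers $(w_\tau,h_\tau,w'_\tau,h'_\tau)$, grouped by eigenvalue, while forgetting the values of the eigenvalues. This gives finitely many constructible sets.

In each set, let $\tau$ run over the indices with $(w_\tau,w_\tau')\ne(0,0)$. The number of free eigenvalues is at most the number of these indices. By Lemmas \ref{B1} and \ref{B2} and by \eqref{sdef}, one of the sets satisfies
\[
\kappa+s\le\sum_\tau\Big(1+kw_\tau w_\tau'+(N-k)h_\tau h_\tau'-\chi(w_\tau,h_\tau)-\chi(w_\tau',h_\tau')\Big).
\]
Twice a summand equals
\[
2+\Gamma(w,h)+\Gamma(w',h')-k(w-w')^2-(N-k)(h-h')^2 .
\]
This is at most $\widehat\Gamma(w,h)+\widehat\Gamma(w',h')$. Indeed, if one of $w,w'$ is zero, then $k(w-w')^2\ge1$ makes up for the missing unit.

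Now apply Lemma \ref{B3} to both families. In case (a), we get $\kappa+s\le s+1$, so $\kappa=1$. In case (b), we get $\kappa+s\le0$. Since $\kappa+s$ is the dimension of the cokernel, $\Psi_C$ is surjective.
\end{proof}

\end{document}
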